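# Sharp Convergence Times for Belief Systems with Logic Constraints and Stubborn Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who discuss related statements are influenced by their neighbors, by logic, and by their own initial beliefs. Nedić, Olshevsky and Uribe gave an upper bound on the time such a system needs to settle. We determine this time, up to absolute constant factors in time and in accuracy, for every fixed social network and every shared logic matrix whose absolute row sums are at most one. It is the larger of two times. One comes from the same network discussing a single statement. The other measures the drift of the powers of the logic matrix, discounted by the survival probability of a random walk that stubborn agents stop. Stubbornness is arbitrary, and no connectivity, aperiodicity or reversibility is assumed. For stochastic logic matrices, we also reduce the leading constant of the earlier bound from 32 to its optimal value 1. Under additional spectral, symmetry or stubbornness conditions, we express the answer through mixing times.

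## Introduction

A belief about one statement often constrains beliefs about others. Friedkin et al. [1] and Parsegov et al. [2] added such constraints to the Friedkin–Johnsen model of social influence and found algebraic conditions for convergence. Nedić, Olshevsky and Uribe [3] then studied its speed through the social graph $\mathcal G$ and the logic graph $\mathcal T$. Their main theorem gives accuracy $\epsilon$ after

$$32\big(\max\{L_{\mathcal G},L_{\mathcal T}\}+\max\{H_{\mathcal G},H_{\mathcal T}\}\big)\log(1/\epsilon)\tag{1}$$

rounds, where $L$ denotes coupling times and $H$ absorbing times.

To our knowledge, (1) is still the best general bound for this model. For a single statement on an undirected network, Ghaderi and Srikant [4] estimated the Perron eigenvalue that governs the decay, and two time scales were described for weak stubbornness in [5]. Ye et al. [6] proved exponential convergence for agents with different logics, leaving the effect of the logic on the rate for future work. Tellechea Coluccio et al. [7] obtained a contraction bound in a different model, where statements are coupled between agents.

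The bound (1) has no matching lower bound, and it can be arbitrarily far from the truth. Stubborn agents can end a discussion long before either graph has mixed. They can also prolong it long after. We take up four questions.

1. **What determines the convergence time?** Theorem 4, the main result, gives matching upper and lower bounds in terms of the two factors.
2. **How small can the coupling bound be made?** For stochastic logic, the optimal leading constant is 1 (Theorem 6).
3. **When does logic cause delay?** Under a spectral or a symmetry condition, and at fixed small accuracy, the delay is of the order of the smaller of the mixing time of the logic and the lifetime of the stopped walk (Theorem 7).
4. **When does stubbornness cause delay?** We answer this for uniform stubbornness, and for networks that mix well within that lifetime (Theorems 8 and 9).

## Results

### Belief System with Logic Constraints

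Each of $n$ agents holds a vector $x_k^i\in\mathbb R^m$ of beliefs about $m$ statements, updated by

$$x^i_{k+1}=\lambda^i\sum_jA_{ij}\,Cx^j_k+(1-\lambda^i)x^i_0 .\tag{2}$$

The matrix $A$ is row-stochastic, and $\lambda^i\in[0,1]$. Agent $i$ is *stubborn* if $\lambda^i<1$. It is *oblivious* if it is neither stubborn nor influenced, even indirectly, by a stubborn agent.

We write $\|\cdot\|$ for the maximum norm of a column vector and the largest absolute row sum of a matrix, and set $\|\cdot\|_{TV}=\frac12\|\cdot\|$ for matrices and row vectors. **Throughout, $\|C\|\le1$.** This includes the stochastic matrices of [3] and allows the negative dependencies of [2].

Put $\Lambda=\operatorname{diag}(\lambda^i)$, $B=\Lambda A$ and $D=I-\Lambda$. Then $x_k=M_kx_0$, where

$$M_k=B^k\otimes C^k+\sum_{j<k}B^jD\otimes C^j .$$

Let $N_k=B^k+\sum_{j<k}B^jD$ be the corresponding matrix for a single statement with $C=1$. Define

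$$d(k)=\limsup_{l\to\infty}\|M_l-M_k\|_{TV},\qquad g(k)=\limsup_{l\to\infty}\|N_l-N_k\|_{TV},$$

and $t_{\rm conv}(\epsilon)=\min\{k:d(k)\le\epsilon\}$ for $\epsilon>0$, with $\min\emptyset=\infty$.

The system converges exactly when $d(k)\to0$. In that case $d(k)$ is the largest value of $\|x_k-x_\infty\|$ over $x_0\in[-\frac12,\frac12]^{nm}$, or equivalently over $[0,1]^{nm}$ if $C$ is stochastic. This error of individual beliefs is what the proof in [3] controls, although the statement there is phrased as a total variation distance between vectors. An error summed over agents cannot obey (1): if $n-1$ agents each give weight $\frac12$ to themselves and to one leader, it can equal $(n-1)2^{-k}$.

We use the standard stopped random walk (see, e.g., [4]). At agent $j$, the walk stops with probability $1-\lambda^j$ and otherwise moves according to $A$. Let $\tau$ be its number of moves, and put

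$$s(l)=\|B^l\|=\max_i\mathbb P_i(\tau\ge l),\qquad H=\max_i\mathbb E_i(\tau+1).$$

We call $H$ the *lifetime*. The function $s$ is nonincreasing and submultiplicative. If an oblivious agent exists, then $s\equiv1$ and $H=\infty$. Otherwise $s(l)\to0$ and $H<\infty$. Moreover,

$$1-l/H\le s(l)\le e^{1-l/H}.\tag{3}$$

For finite $H$, the left side follows from $H\le l+s(l)H$, and the right side from Lemma 10 in Methods applied to $\tau+1$.

Since $M_{l+1}-M_{k+1}=(B\otimes C)(M_l-M_k)$ and $\|M_l\|\le1$, the functions $d$ and $g$ are nonincreasing and bounded by $s$. The triangle inequality gives

$$\|M_a-M_b\|_{TV}\le d(a)+d(b).\tag{4}$$

### What Determines the Convergence Time?

The logic enters through the *discounted drift*

$$\Phi(k)=\sup_{l\ge k}\;s(l)\,\|C^l-C^k\|_{TV}.$$

It is nonincreasing and at most $s(k)$. Like $g$, it can be defined without forming the product graph.

We first show that this drift cannot cancel out in the belief system. The estimate is in the spirit of converse inequalities for semigroups [9], but uses no result from that theory.

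**Lemma 1.** *For every $k$, $\Phi(k)\le2d(k)$. If $C$ is stochastic, then also $g(k)\le d(k)$.*

*Proof.* Fix an agent $i$, and put $q_j=\mathbb P_i(\tau\ge j)$ and $W_j=\mathbb E_i\,C^{\tau\wedge j}$. If every agent starts with the same vector $y$, then $x^i_j=W_jy$. By (4),

$$\|W_l-W_j\|_{TV}\le2d(k)\qquad(j,l\ge k).$$

Also, $W_j-W_{j-1}=q_j(C^j-C^{j-1})$.

Take $l>k$ with $q_l>0$. Set $w_k=0$ and $w_j=q_l/q_j$ for $k<j\le l$. These numbers are nondecreasing, and $w_l=1$. Summation by parts gives

$$q_l(C^l-C^k)=\sum_{j=k+1}^lw_j(W_j-W_{j-1})=\sum_{j=k+1}^l(w_j-w_{j-1})(W_l-W_{j-1}).$$

The last sum is a convex combination, so $q_l\|C^l-C^k\|_{TV}\le2d(k)$. Now maximize over $i$ and $l$.

If $C$ is stochastic, then $M_j(z\otimes\mathbf 1)=(N_jz)\otimes\mathbf 1$, which gives the second claim. ∎

Next we compare the system with one whose logic is frozen at time $k$. Put

$$F(k)=\sup_{l\ge k}\max_i\mathbb E_i\big[\mathbf 1_{\{\tau>k\}}\|C^{\tau\wedge l}-C^k\|_{TV}\big].$$

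**Lemma 2.** *For every $k$, $\big|d(k)-g(k)\|C^k\|\big|\le F(k)$.*

*Proof.* For $l\ge k$,

$$M_l-M_k-(N_l-N_k)\otimes C^k=B^l\otimes(C^l-C^k)+\sum_{k\le j<l}B^jD\otimes(C^j-C^k).$$

Row $i$ of the nonnegative matrix $B^l$ sums to $\mathbb P_i(\tau\ge l)$, and row $i$ of $B^jD$ sums to $\mathbb P_i(\tau=j)$. The right side therefore has $TV$ norm at most $F(k)$. The norm $\|\cdot\|$ is multiplicative on Kronecker products, so letting $l\to\infty$ proves the claim. ∎

The quantity $F$ is an expectation, whereas $\Phi$ only bounds its tails. Passing from tails to an expectation costs a logarithm. Waiting a little longer removes that loss.

**Lemma 3.** *For all integers $k,r\ge0$,*

$$F(k+r)\le\Big(8+2\Big\lceil\log_2\Big(1+\frac k{r+1}\Big)\Big\rceil\Big)\Phi(k).\tag{5}$$

*In particular, $F(2k)\le10\Phi(k)$. Moreover, $F(k)\le\Phi(k)\ln(e/\Phi(k))$, where the right side is $0$ if $\Phi(k)=0$.*

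*Proof.* Write $\Phi=\Phi(k)$. If $s\equiv1$, then $F(k+r)\le\Phi(k+r)\le\Phi$, and all claims hold. So assume $s(l)\to0$.

Define $\Omega(t)=\max_{0\le j\le t}\|C^{k+j}-C^k\|_{TV}$. Because $\|C\|\le1$, this nondecreasing function is subadditive. Because $s$ is nonincreasing,

$$s(k+t)\,\Omega(t)\le\Phi.\tag{6}$$

With $\sigma=\tau-k$, factoring out $C^r$ gives

$$F(k+r)\le\max_i\mathbb E_i\big[\mathbf 1_{\{\sigma\ge r+1\}}\Omega(\sigma)\big].$$

Let $h$ be the first time with $s(h)\le\frac14$. Set

$$t_0=\max\{r+1,h-k\},\qquad t_j=2^jt_0,\qquad a_j=s(k+t_j)\Omega(t_j)\le\Phi .$$

If $r+1\le\sigma<t_0$, then $k+\sigma<h$, so (6) gives $\Omega(\sigma)\le4\Phi$. The event $t_j\le\sigma<t_{j+1}$ contributes at most $s(k+t_j)\Omega(2t_j)\le2a_j$ to the expectation.

Let $J=\lceil\log_2(1+k/(r+1))\rceil$. Then $t_J\ge t_0+k\ge h$. For $j\ge J$, submultiplicativity of $s$ and subadditivity of $\Omega$ give

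$$a_{j+1}\le2s(t_j)\,a_j\le a_j/2 .$$

Hence $\sum_ja_j\le(J+2)\Phi$, and $F(k+r)\le4\Phi+2(J+2)\Phi$. This is (5).

For the last claim, consider $X=\mathbf 1_{\{\tau>k\}}\|C^{\tau\wedge l}-C^k\|_{TV}\in[0,1]$. Given $z>0$, let $j>k$ be the first index with $\|C^j-C^k\|_{TV}>z$, if there is one. The event $X>z$ forces $\tau\ge j$, and $s(j)\le\Phi/z$. Thus

$$\mathbb E_iX\le\int_0^1\min\{1,\Phi/z\}\,dz=\Phi\ln(e/\Phi).\qquad∎$$

We can now state the main result. Define

$$t_{\rm soc}(\epsilon)=\min\{k:g(k)\|C^k\|\le\epsilon\},\qquad t_{\rm logic}(\epsilon)=\min\{k:\Phi(k)\le\epsilon\},$$

and let $T(\epsilon)$ be the larger of the two. For stochastic $C$, the first is exactly the convergence time of the network on a single statement.

**Theorem 4.** *For every stochastic $A$, every $\Lambda$, every $C$ with $\|C\|\le1$, and every $\epsilon>0$,*

$$\tfrac12\,T(21\epsilon)\le t_{\rm conv}(\epsilon)\le2\,T(\epsilon/11).$$

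*If $C$ is stochastic, the factors in time can be removed: for $0<\epsilon\le1$,*

$$T(2\epsilon)\le t_{\rm conv}(\epsilon),\qquad t_{\rm conv}\big(\epsilon\ln(e^2/\epsilon)\big)\le T(\epsilon).$$

*Proof.* If $k=T(\epsilon/11)$ is finite, Lemmas 2 and 3 give

$$d(2k)\le g(2k)\|C^{2k}\|+10\Phi(k)\le\epsilon .$$

If $k=t_{\rm conv}(\epsilon)$ is finite, Lemma 1 gives $\Phi(k)\le2\epsilon$. Lemmas 2 and 3 then give

$$g(2k)\|C^{2k}\|\le d(2k)+10\Phi(k)\le21\epsilon,$$

so $T(21\epsilon)\le2k$.

For stochastic $C$, the lower bound is Lemma 1. The last inequality follows from Lemma 2 and the final claim of Lemma 3, since $z\ln(e/z)$ increases on $(0,1]$. ∎

For stochastic $C$ and no stubbornness, Theorem 4 reduces to the familiar fact that a product chain mixes at the pace of its slower factor [8]. The new content concerns stubborn agents, which destroy the product structure because the two walks stop at the same random time.

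The formulation in [3] also permits the anchor vector in (2) to differ from the starting vector. To cover this case, replace $M_k$ and $N_k$ by the block rows formed from their two summands. The proofs of Theorem 4 and of Theorem 6 below are unchanged.

The dependence on the waiting time $r$ in (5) is optimal, even for the true error $d$.

**Proposition 5.** *Let $k\ge4(r+1)$ and $J=\lfloor\frac12\log_2(k/(r+1))\rfloor$. There is a system with two statements and stochastic $C$ such that $g(k)=0$, $\Phi(k)>0$ and $d(k+r)\ge J\,\Phi(k)/128$.*

*Proof.* Put $p=r+1$, $h_j=2^jp$, $\eta=1/(6k)$, and

$$C=\begin{pmatrix}1&0\\ \eta&1-\eta\end{pmatrix}.\tag{7}$$

Agents $b_0,\dots,b_J$ listen only to themselves, with $\lambda=0$ at $b_0$ and $\lambda=1-1/h_j$ at $b_j$ for $j\ge1$. Add a directed path of $k$ agents with $\lambda=1$, each listening to the next. The last gives weight $2^{-j}$ to $b_j$ for $j\ge1$, and weight $2^{-J}$ to $b_0$. No walk changes its location after time $k$, so $g(k)=0$.

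Let $t\ge1$ and $z_j=t/h_j$. From an agent $i$ on the path,

$$t\,\mathbb P_i(\tau\ge k+t)\le p\sum_{j=1}^Jz_je^{-z_j}\le p\sum_{j=1}^J\min\{z_j,1/z_j\}\le4p .$$

From $b_j$ with $j\ge1$, the same quantity is at most $h_je^{-k/h_j}\le p\,2^je^{-2^j}\le p$. From $b_0$ it is zero. Since $0<\|C^{k+t}-C^k\|_{TV}\le\eta t$, we get $0<\Phi(k)\le4p\eta$.

Start every agent at $(0,1)'$. At time $l$, the second belief of the first path agent is $\mathbb E(1-\eta)^{\tau\wedge l}$. For each $j\ge1$, its walk reaches $b_j$ and has $\tau\ge k+r+h_j$ with probability at least $2^{-j}(1-1/h_j)^{2h_j}\ge2^{-j}/16$. On that event,

$$(1-\eta)^{k+r}-(1-\eta)^\tau\ge\eta h_j(1-\eta)^{3k}\ge\eta h_j/2 .$$

Summing over these $J$ disjoint events gives $d(k+r)\ge Jp\eta/32$. ∎

### How Small Can the Coupling Bound Be Made?

The coupling time $L$ of a stochastic matrix is the largest expected meeting time of two independent walks in the same closed class. Its absorbing time is the largest expected time to enter a closed class. For $\mathcal T$ we use the matrix $C$. For $\mathcal G$ we use

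$$\widetilde A=\begin{pmatrix}B&D\\0&I\end{pmatrix},$$

so that stopping at a stubborn agent counts as absorption. The bound (1) must also be read this way, since Theorem 9 shows that the time spent waiting to stop can dominate.

**Theorem 6.** *Let $C$ be stochastic, and suppose that $K=\max\{L_{\mathcal G}+H_{\mathcal G},\,L_{\mathcal T}+H_{\mathcal T}\}$ is finite and positive. For $0<\epsilon<1$,*

$$t_{\rm conv}(\epsilon)\le\lceil K\ln(9/\epsilon)\rceil .$$

*The leading constant $1$ is optimal. If there are no oblivious agents, then $t_{\rm conv}(\epsilon)\le\lceil H\ln(e/\epsilon)\rceil$ for every $C$ with $\|C\|\le1$.*

*Proof.* The matrix $N_k$ is the sum of the two upper blocks of $\widetilde A^k$. Lemma 10 therefore gives $g(k)\le e^{1-k/K}$. It also gives

$$F(k)\le\sup_{l\ge k}\|C^l-C^k\|_{TV}\le2e^{1-k/K}.$$

By Lemma 2, $d(k)\le3e^{1-k/K}$.

For optimality, take one agent with $\lambda=1$ and the logic (7). Then $K=1/\eta$ and $d(k)=(1-\eta)^k$, so $t_{\rm conv}(\epsilon)/K\to\ln(1/\epsilon)$ as $\eta\to0$. The final claim follows from $d\le s$ and (3). ∎

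### When Does Logic Cause Delay?

For $Q\ne I$ with $\|Q\|\le1$, let $Q^\infty=\lim Q^k$, and define the mixing time

$$t_Q=\min\{k:\|Q^k-Q^\infty\|_{TV}\le\tfrac14\}\ge1 .$$

Set $t_Q=\infty$ if the limit does not exist. Since $Q^{jt}-Q^\infty=(Q^t-Q^\infty)^j$,

$$\|Q^l-Q^k\|_{TV}\le\|Q^k-Q^\infty\|\le2^{-\lfloor k/t_Q\rfloor}\qquad(l\ge k\ge t_Q).\tag{8}$$

A *lazy walk* stays in place with probability $\frac12$ and otherwise moves to a uniformly chosen neighbor. For a vertex-transitive graph, let $\kappa$ be the number of edges divided by the size of the smallest edge orbit under automorphisms. Thus $\kappa$ is at most the degree, and $\kappa=1$ if the graph is also edge-transitive.

**Theorem 7.** *Let $C\ne I$ and $0<\epsilon\le1/20$. Then*

$$t_{\rm logic}(\epsilon)\le2\min\{H,t_C\}\ln(1/\epsilon).$$

*Conversely, $t_{\rm logic}(\epsilon)\ge\min\{H/4,t_C\}$ under either of the following conditions.*

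*(a) $H\ge4$, and every eigenvalue $\mu\ne1$ of $C$ satisfies $|1-\mu|>128\epsilon/H$.*

*(b) $C$ is the lazy walk on a connected vertex-transitive graph, $H\ge6\kappa$, and $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is an absolute constant.*

*Proof.* The upper bound follows from $\Phi\le s$, (3) and (8).

For the lower bound, suppose $k=t_{\rm logic}(\epsilon)<H/4$. We must show $k\ge t_C$. If $H=\infty$, replace it by a finite number large enough to preserve the hypotheses. By the left side of (3),

$$\|C^l-C^k\|\le4\epsilon\qquad(k\le l\le H/2).\tag{9}$$

Assume (a), and put $h=\lfloor H/4\rfloor\ge H/8$. If an eigenvalue satisfies $|\mu^k|\ge\frac12$, then (9) gives $|1-\mu^j|\le8\epsilon<\frac12$ for $0\le j\le h$. Hence $|\sum_{j<h}\mu^j|\ge h/2$, and

$$|1-\mu|\le16\epsilon/h\le128\epsilon/H .$$

This forces $\mu=1$. All other eigenvalues thus have $|\mu^k|<\frac12$. Since the powers of $C$ are bounded, $C^\infty$ exists, and $G=C^k-C^\infty$ has spectral radius below $\frac12$.

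We finish with the standard rounding argument for approximate idempotents (compare [10, Proposition 3.1]). By (9), $R=G-G^2=C^k-C^{2k}$ has norm at most $\frac15$. The function $f(w)=\frac12(1-\sqrt{1-4w})$ has nonnegative Taylor coefficients. It satisfies $f(z-z^2)=z$ on the open set where $\operatorname{Re}z<\frac12$ and $|z-z^2|<\frac14$, and this set contains the spectrum of $G$. Therefore $G=f(R)$ and $\|G\|\le f(\frac15)<\frac12$. Thus $k\ge t_C$.

Under (b), inequality (9) applies to $l=2k$ and to $l=\max\{k,\lceil2\kappa\rceil\}$. Lemma 11 in Methods gives $k\ge t_C$, with $\epsilon_0=\epsilon_1/2$. ∎

Some such condition is necessary. Let $C$ be the lazy walk on two $N$-cliques joined by a perfect matching. It changes clique with probability $1/(2N)$ per step, so $t_C\ge N/2$. Conditioned on staying in its clique, it has kernel $\beta I+(1-\beta)\Pi$, where $\Pi$ averages over that clique and $\beta=(N-1)/(2N-1)\le\frac12$. Consequently $\|C^l-C^k\|_{TV}\le2^{-k}+l/N$ for $l\ge k$. Markov's inequality gives $l\,s(l)\le H$, so

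$$\Phi(k)\le2^{-k}+H/N .$$

Whenever $H\le\epsilon N/2$, we get $t_{\rm logic}(\epsilon)\le\lceil\log_2(2/\epsilon)\rceil$, however large $H$ and $t_C$ are. The bottleneck is too slow to affect the discussion. In particular, the lifetime and the mixing time alone cannot replace $\Phi$ in Theorem 4.

### When Does Stubbornness Cause Delay?

If all agents are equally stubborn, the error can be found at every round up to a constant factor.

**Theorem 8.** *Let $C$ be stochastic and $\Lambda=\lambda I$ with $\lambda<1$, so that $H=1/(1-\lambda)$. Put*

$$\omega_Q(k)=\max_{0\le j\le H}\|Q^{k+j}-Q^k\|_{TV},\qquad\omega=\max\{\omega_A,\omega_C\}.$$

*Then, for every $k$,*

$$\tfrac1{2e}\,\lambda^{k+1}\omega(k)\le d(k)\le4\,\lambda^{k+1}\omega(k).$$

*Suppose also that $A\ne I$ and $C\ne I$ each satisfy (a) or (b) of Theorem 7 at accuracy $2\epsilon\le1/20$. With $t^*=\max\{t_A,t_C\}$,*

$$\min\{H/4,t^*\}\le t_{\rm conv}(\epsilon)=O\big(\min\{H,t^*\}\ln(1/\epsilon)\big).$$

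*Proof.* The matrices $M_k$ are those of a single agent with logic $Q=A\otimes C$. For that system, $g=0$ and $s(l)=\lambda^l$.

Let $h=\lfloor H\rfloor$, so that $\lambda^{h-1}\ge1/e$ and $\lambda^h\le\frac12$. Lemma 1 gives $2d(k)\ge\lambda^{k+h}\omega_Q(k)$. Lemma 2 and the subadditivity used in Lemma 3 give

$$d(k)\le\mathbb E\Big\lceil\frac{(\tau-k)^+}h\Big\rceil\,\omega_Q(k)=\frac{\lambda^{k+1}}{1-\lambda^h}\,\omega_Q(k).$$

The total variation distance between product measures lies between the maximum and the sum of the distances between their factors. Hence $\omega\le\omega_Q\le2\omega$, which proves the first claim.

For the same reason, the discounted drift of $Q$ dominates those of $A$ and $C$. Lemma 1 and Theorem 7 then give the lower bound on $t_{\rm conv}$. The upper bound follows from $d\le\min\{s,4\omega\}$, (3) and (8). ∎

Inserting standard mixing times [8] gives Table 1.

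| Network of agents ($n$ nodes) | Logic constraints ($m$ nodes) | Convergence time |
|---|---|---|
| Cycle | Directed path | $\Theta(\min\{H,\max\{n^2,m\}\})$ |
| Square 2-d torus | Hypercube | $\Theta(\min\{H,\max\{n,\log m\log\log m\}\})$ |
| Bounded-degree expander | Cycle | $\Theta(\min\{H,\max\{\log n,m^2\}\})$ |
| Hypercube | Complete graph | $\Theta(\min\{H,\log n\log\log n\})$ |

**Table 1. Exact orders under uniform stubbornness.** The accuracy is a sufficiently small constant, and $H$ exceeds a constant. Undirected graphs carry lazy weights. On the directed path, the first statement is fixed and each other statement copies its predecessor.

Uneven stubbornness behaves differently. Suppose that $\mathcal G$ is strongly connected and aperiodic, $n\ge2$, and $\Lambda\ne I$. Let $\rho<1$ be the spectral radius of $B$, and let $\alpha$ be a probability row vector with $\alpha B=\rho\alpha$. Put $\theta_i=1-\lambda^i$, so that $\sum_i\alpha_i\theta_i=1-\rho$. We measure unevenness by the relative mean deviation

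$$\Delta=\frac1{2(1-\rho)}\sum_i\alpha_i\,|\theta_i-(1-\rho)| .$$

The next result quantifies the two time scales described in [5]. Its proof follows the idea that a rapidly mixing chain has almost exponential hitting times [11].

**Theorem 9.** *Under these assumptions, if $H\ge128\,t_A$, then for every $k$,*

$$\Delta e^{-2k/H}\le g(k)\le\Delta\,s(k)+2^{\,1-\lfloor k/(8t_A)\rfloor}.$$

*Proof.* Let $V=(I-B)^{-1}D$. Then $N_k-V=B^k(I-V)$ and $\alpha V=\alpha D/(1-\rho)$. Thus $\|\alpha(I-V)\|_{TV}=\Delta$ and $g(k)\ge\Delta\rho^k$.

Put $r=4t_A\le H/32$. By (8), any two rows of $A^r$ differ by at most $\frac18$ in $\ell_1$. The nonnegative matrix $A^r-B^r$ has row sums $v=\mathbf 1-u$, where $u=B^r\mathbf 1$. Therefore

$$A^rv\le B^rv+v=\mathbf 1-B^{2r}\mathbf 1 .$$

By (3), some entry on the right is at most $\frac1{16}$. The entries of $A^rv$ differ by at most $\frac1{16}$, so $B^rv\le A^rv\le\frac18\mathbf 1$.

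The vector $w=(u-\frac12\mathbf 1)^+$ is nonzero by (3), and

$$B^rw\ge B^ru-\tfrac12u\ge\tfrac12u-\tfrac18\mathbf 1 .$$

Considering separately the entries where $u_i>\frac12$, we obtain $B^rw\ge\frac34w$. Hence $\rho^r\ge\frac34$ and $\alpha v=1-\rho^r\le\frac14$.

Now let $\alpha f=0$ and $\|f\|\le1$. Then $|\alpha A^rf|=|\alpha(A^r-B^r)f|\le\frac14$, so $\|A^rf\|\le\frac38$. It follows that

$$\|B^{2r}f\|\le\|A^rf\|+\|B^rv\|\le\tfrac12 .$$

The subspace $\{\alpha f=0\}$ is invariant under $B$, so this contraction can be iterated.

For $x\in[0,1]^n$, write $(I-V)x=c\mathbf 1+f$ with $\alpha f=0$. Then $|c|\le\Delta$ and $\|f\|\le2$. Applying $B^k$ proves the upper bound.

Finally, $y=(I-B)^{-1}\mathbf 1$ satisfies $\|y\|=H$, $\alpha y=1/(1-\rho)$ and $y\le r\mathbf 1+A^ry$. Therefore

$$H\le r+\frac H{16}+\alpha A^ry\le\frac H{32}+\frac H{16}+\frac H4+\frac1{1-\rho}.$$

Thus $1-\rho\le32/(21H)$. Since $H\ge128$, this gives $\rho\ge e^{-2/H}$ and proves the lower bound. ∎

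For stochastic $C\ne I$ and $\epsilon\le1/20$, Theorems 4, 7 and 9 now separate two regimes. If $\Delta\le\epsilon/22$, then $t_{\rm conv}(\epsilon)=O(\max\{t_A,t_C\}\ln(1/\epsilon))$, however large $H$ is. If $\Delta>\epsilon$, then $t_{\rm conv}(\epsilon)\ge\frac H2\ln(\Delta/\epsilon)$, however fast the two graphs mix.

## Discussion

Theorem 4 turns the upper bound of Nedić, Olshevsky and Uribe into a two-sided characterization. Up to constants in time and accuracy, the network and the logic interact only through the product $g(k)\|C^k\|$ and through the discount $s(l)$ applied to the logical drift. The logarithmic cost of shortening the waiting time in Lemma 3 is unavoidable, and so is the leading constant in Theorem 6.

The results have limits. The single-statement error $g$ remains an input to the general theorem, and we have evaluated it explicitly only under the hypotheses of Theorems 8 and 9. The constant $\epsilon_0$ in Theorem 7(b) is very small, and we have not tried to optimize it. All agents must share one logic matrix, so the rate question for the heterogeneous model of [6] is not settled here.

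## Methods

### Tail Bounds and Coupling

The first part of the next lemma is a discrete form of a classical bound from reliability theory [12]. The second uses the coupling method, as in [3, 8].

**Lemma 10.** *Let $0<K<\infty$. If a nonnegative integer random variable $\xi$ satisfies $\mathbb E[\xi-j\mid\xi>j]\le K$ whenever $\mathbb P(\xi>j)>0$, then $\mathbb P(\xi>k)\le e^{1-k/K}$. If the coupling and absorbing times of a stochastic matrix $Q$ sum to at most $K$, then $\|Q^k-Q^\infty\|_{TV}\le e^{1-k/K}$.*

*Proof.* Put $u_j=\mathbb E(\xi-j)^+$. Then $u_0\le K$ and $u_j-u_{j+1}=\mathbb P(\xi>j)\ge u_j/K$, so $u_j\le Ke^{-j/K}$. The claim is trivial for $k<K$. Otherwise take $j=k+1-\lceil K\rceil$. Markov's inequality gives

$$\mathbb P(\xi>k)\le u_j/\lceil K\rceil\le e^{1-k/K}.$$

For the second claim, a finite coupling time implies that every closed class is aperiodic. Run a walk $X$ from a given state, together with an independent stationary walk on each closed class. Let $\xi$ be the first time $X$ meets one of them. By the Markov property, $\xi$ satisfies the first hypothesis.

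At every time, the stationary walk on the class eventually entered by $X$ has the law of the corresponding row of $Q^\infty$. Making $X$ follow it after $\xi$ preserves the law of $X$. The distance at time $k$ is therefore at most $\mathbb P(\xi>k)$. ∎

### Almost Idempotent Walks on Transitive Graphs

The following lemma is a quantitative relative of the Kawada–Itô theorem, which says that idempotent probability measures on a compact group are uniform on subgroups [13]. Kitaev [10] gives a general structure theory for almost idempotent maps. Our proof uses neither result.

**Lemma 11.** *There is an absolute constant $\epsilon_1>0$ with the following property. Let $Q$ be the lazy walk on a connected vertex-transitive graph with at least one edge. If $\|Q^{2k}-Q^k\|_{TV}\le\epsilon_1$, and $\|Q^l-Q^k\|_{TV}\le\epsilon_1$ for some $l\ge2\kappa$, then $\|Q^k-Q^\infty\|_{TV}\le\frac15$.*

*Proof.* Set $\delta=1/300$, $R=8/\delta$ and $\epsilon_1=\delta^2/(2R^{601})$. The matrix $U=Q^k$ is symmetric, and its rows $\mu_x$ are permutations of one another.

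*Step 1: typical entries of $U$ have comparable sizes.* Let $X$ be uniform, $Y\sim\mu_X$ and $Z\sim\mu_Y$. Given $Y$, the vertices $X$ and $Z$ are independent with law $\mu_Y$. By transitivity, $U(X,Y)$ and $U(Y,Z)$ are therefore independent, with a common tail $\phi(b)=\mathbb P(U(X,Y)\ge b)$.

Because rows of $U$ sum to one, each of the events $U(X,Z)>R\,U(Y,Z)$ and $U(X,Z)>R\,U(X,Y)$ has probability at most $1/R$. The laws of $(X,Z)$ and $(X,Y)$ are within $\epsilon_1$. Hence

$$\phi(Rb)\le\phi(b)^2+2/R+\epsilon_1 .$$

Whenever $\delta\le\phi(b)\le1-\delta$, this implies $\phi(Rb)\le\phi(b)-\delta/2$.

Let $a>0$ be the largest number with $\phi(a)>1-\delta$, and now fix $b=R^{601}a$. Then $\phi(b)<\delta$. For every $x$, the set $S_x=\{z:a\le\mu_x(z)\le b\}$ thus has $\mu_x(S_x)\ge1-2\delta$.

*Step 2: $\mu_y$ is close to $\mu_x$ for most $y\sim\mu_x$.* Define $\chi(t)=t^2/(2b)$ for $0\le t\le b$ and $\chi(t)=t-b/2$ for $t\ge b$. This function is convex, with $0\le\chi'\le1$. Put

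$$\Gamma(p,q)=\chi(q)-\chi(p)-\chi'(p)(q-p)\ge0 .$$

The sum $\sum_z\chi(\mu_y(z))$ does not depend on $y$. Consequently,

$$\sum_{y,z}\mu_x(y)\,\Gamma(\mu_x(z),\mu_y(z))=\sum_z\chi'(\mu_x(z))\big(U(x,z)-U^2(x,z)\big)\le\epsilon_1 .$$

For $a\le p\le b$ and $0\le q<p$, we have $\Gamma(p,q)\ge\frac a{2b}\,p\,(1-q/p)^2$. Also,

$$\|\mu_x-\mu_y\|_{TV}=\sum_{z:\,\mu_x(z)>0}\mu_x(z)\Big(1-\frac{\mu_y(z)}{\mu_x(z)}\Big)^+ .$$

Splitting this sum at $S_x$ and applying Cauchy–Schwarz gives

$$\sum_y\mu_x(y)\|\mu_x-\mu_y\|_{TV}\le2\delta+\sqrt{2b\epsilon_1/a}=\tfrac1{100}.$$

*Step 3: the vertices split into classes.* By Markov's inequality, the set $V_x=\{y:\|\mu_x-\mu_y\|_{TV}\le\frac1{10}\}$ has $\mu_x(V_x)\ge\frac9{10}$. If $\|\mu_x-\mu_y\|_{TV}\le\frac25$, then $\mu_y(V_x)\ge\frac12$. The sets $V_x$ and $V_y$ then intersect, so the distance is in fact at most $\frac15$.

Having rows within distance $\frac15$ is therefore an equivalence relation, and automorphisms preserve it. For each class $S$ and each $x\in S$,

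$$Q^l(x,S)\ge\tfrac9{10}-\epsilon_1>\tfrac23 .\tag{10}$$

*Step 4: there is only one class.* Suppose otherwise. The probability $p$ of changing class in one step is the same at every vertex. By connectivity, the edges between classes form a nonempty union of edge orbits, so $p\ge1/(2\kappa)$ and $lp\ge1$.

Let $\nu$ be the spectral measure of $I-Q$ at the unit vector $\mathbf 1_S/\sqrt{|S|}$. By laziness it is supported on $[0,1]$. Its first moment is $p$. Since $Q(y,S)\le p$ for $y\notin S$ and $\sum_{y\notin S}Q(y,S)=p|S|$, its second moment is

$$p^2+\frac1{|S|}\sum_{y\notin S}Q(y,S)^2\le2p^2 .$$

Using $(1-t)^l\le1/(1+lt)$ and then Cauchy–Schwarz,

$$\frac1{|S|}\sum_{x\in S}Q^l(x,S^c)\ge\int\frac{lt}{1+lt}\,d\nu(t)\ge\frac{(lp)^2}{lp+2(lp)^2}\ge\frac13 .$$

This contradicts (10). All rows of $U$ are thus within $\frac15$ of one another, and hence of their average, the uniform distribution. ∎
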